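# The Sharp Cost of Bridging Geometric States without a Reference Frame

Claude

*Autonomous unpublished manuscript*

## Abstract

The Geometric Diffusion Bridge (GDB) of Luo et al. preserves the coupling of initial and target states while respecting rotations. It does so by giving the initial state to the drift. We determine how far this input can be weakened. Consider $n\ge4$ labelled atoms, a fixed nondegenerate isotropic noise schedule, a rotation-invariant initial law, and a Lipschitz equivariant target map between compact sets of non-collinear states. We measure accuracy by the root mean square error $\varepsilon$ without alignment, and cost by the energy of the drift. GDB attains the optimal cost $3(n-1)\log(1/\varepsilon)+O(1)$. We prove that if an equivariant drift sees the past only through invariant features, then zero error is impossible, and the least cost as $\varepsilon\to0$ is
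$$(1+o(1))\,\big(\mathbb E\operatorname{tr}J^{1/2}\big)^2\,\frac{\log^2(1/\varepsilon)}{\varepsilon^2},$$
where $J$ is the inertia tensor of the target. The lower bound lets the drift see the shapes of all past states, while the matching construction uses no memory. Supplying one equivariant direction changes only the constant, which we also compute. For a single target shape, supplying a full frame, even a random one, lowers the cost to $O(\varepsilon^{-1/(n-1)}\log(1/\varepsilon))$.

## 1 Introduction

A model that predicts how a molecule relaxes should pair each initial state with its own target, and it should commute with rotations. Luo et al. [1] meet both requirements with a diffusion process. They first show that an equivariant drift $b(t,R^t)$ yields equivariant transition kernels. They then use Doob's $h$-transform to construct a bridge that reproduces a given symmetric coupling.

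The drift of this bridge has an additional argument, the initial state $R^0$. In their ablation, removing that argument lowers the average ADwT score on OC22 from 58.54 to 54.71. On the theoretical side, De Bortoli et al. [2] show under regularity assumptions that bridge matching without $R^0$ preserves only Schrödinger couplings. Both findings concern a particular training procedure. They leave open whether some other equivariant drift could succeed, or whether it would suffice to encode $R^0$ by invariant features such as distances and angles.

We answer these questions for stochastic bridges, with error measured without alignment. An equivariant drift with invariant conditions cannot detect that the noise has rotated the molecule. It can slow this rotation only by increasing the moments of inertia. We turn this observation into an inequality that holds for every such drift, with no smoothness assumption. The inequality rules out exact prediction and gives an energy lower bound of order $\varepsilon^{-2}\log^2(1/\varepsilon)$. This is exponential in the cost of GDB.

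For $n\ge4$ labelled atoms and Lipschitz equivariant target maps between compact sets of non-collinear states, we match the bound, including its leading constant, with a memoryless drift. Invariant conditioning therefore brings no gain at leading order, even when it includes the whole history. Comparisons with vector conditions show that the cost comes from the symmetry.

## 2 Background

### 2.1 Problem Definition

Let $\mathcal R$ be the space of $3\times n$ matrices whose columns sum to zero, with the Frobenius norm. Throughout, $n\ge4$ and $d=3(n-1)$. An orthonormal change of basis on the right identifies $\mathcal R$ with $\mathbb R^{3\times(n-1)}$. Rotations act on the left. The inertia tensor of $x$ is
$$J(x)=|x|^2I-xx^\top .$$
If $[\omega]$ denotes the cross-product matrix of $\omega\in\mathbb R^3$, then $\langle[\omega]x,[\omega']x\rangle=\omega^\top J(x)\omega'$. A state is *non-collinear* if its rank is at least two, or equivalently if $J(x)$ is positive definite.

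We treat two groups together: $H=\mathrm{SO}(3)$, and the group $H=\mathrm{SO}(2)$ of rotations about the third coordinate axis. Put
$$(q,c_H,J_H)=(3,2,J)\quad\text{or}\quad(1,1,J_{33}),$$
respectively. Then $q=\dim H$ and $\operatorname{tr}J_H(x)\le c_H|x|^2$. The *shape* of $x$ is its orbit $Hx$.

**Assumption 2.1.** The initial law $\mu$ is $H$-invariant and has compact support $K$. The target map $F:K\to\mathcal R$ is Lipschitz and $H$-equivariant. All states in $K\cup F(K)$ are non-collinear.

This assumption is in force in all statements below. Define
$$w(y)=\operatorname{tr}J_H(y)^{1/2},\qquad \kappa=\mathbb E\,w(F(R^0)),\qquad L=\log(1/\varepsilon).$$

### 2.2 Diffusion Bridges

A *bridge* is a weak solution, continuous on $[0,T]$, of
$$dR^t=b_t\,dt+\sigma(t)\,dW^t,\qquad R^0\sim\mu .$$
Here $W$ is Brownian motion on $\mathcal R$, and the deterministic schedule $\sigma$ lies between two positive constants. The drift is a Borel function of time and the past path, with $\int_0^t|b_s|^2ds<\infty$ almost surely for each $t<T$. A singularity at $T$, as in a Brownian bridge, is allowed.

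A bridge is *$\varepsilon$-accurate* if $\mathbb E|R^T-F(R^0)|^2\le\varepsilon^2$. Its *energy* is
$$\mathcal E=\frac12\,\mathbb E\int_0^T\frac{|b_t|^2}{\sigma(t)^2}\,dt ,$$
which is its KL divergence from the driftless process. In the parametrization $b=\sigma^2\mathbf v_\theta$ of [1], it is a weighted mean square of the network output.

Let $S=\int_0^T\sigma^2$. Changing time and dividing lengths by $\sqrt S$ preserves $\mathcal E$ and $\kappa/\varepsilon$, and shifts $L$ by a constant. We therefore take $\sigma=T=1$. All asymptotics are as $\varepsilon\to0$ with the other data fixed.

The following standard computation is our baseline.

**Proposition 2.2.** *The least energy of an $\varepsilon$-accurate bridge is $dL+O(1)$. It is attained, up to $O(1)$, by GDB with target law $\mathcal N(F(R^0),\varepsilon^2I/d)$.*

## 3 Bridging without a Reference Frame

We consider two ways to weaken the condition on $R^0$.

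- *Memoryless bridges* have $b_t=b(t,R^t)$, where $b(t,hx)=h\,b(t,x)$ for $h\in H$. This is the form of drift in [1, Prop. 3.1].
- *Shape-conditioned bridges* have $b_t=b(t,R^t,m_t)$, where $m_t=(HR^s)_{s\le t}$ and $b(t,hx,m)=h\,b(t,x,m)$.

The second class contains the first. It also contains chains of any number of bridges whose anchor states are encoded by invariant features. Table 1 summarizes the results.

**Table 1.** Least energy at accuracy $\varepsilon$ under $\mathrm{SO}(3)$ symmetry. The quantities $\kappa_e$ and $k\le d$ are defined in Section 3.3.

| Input besides time and the current state | Energy |
|---|---|
| None | $(\kappa^2+o(1))L^2/\varepsilon^2$ |
| All past shapes | $(\kappa^2+o(1))L^2/\varepsilon^2$ |
| All past shapes and one direction $e(R^0)$ | $(2\kappa_e^2+o(1))L^2/\varepsilon^2$ |
| A frame only | $O(\varepsilon^{-k/d}L)$ |
| $R^0$ itself, as in GDB | $dL+O(1)$ |

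### 3.1 Loss of Orientation

The noise rotates a state at a rate inversely proportional to its squared size. The relevant clock is therefore
$$A=\int_0^1\frac{dt}{|R^t|^2}.$$
No shape-conditioned drift can undo this rotation.

**Proposition 3.1.** *Consider a shape-conditioned bridge, of finite or infinite energy. For $\mu$-almost every $x_0$, write $y=F(x_0)$ and let $\mathbb E_0$ denote expectation given $R^0=x_0$. For every $a>0$,*
$$w(y)^2\,\mathbb E_0[A\wedge a]\le c_H\big(1+\sqrt{qa}\big)^2\,\mathbb E_0|R^1-y|^2. \tag{1}$$
*In particular, zero error is impossible. If $\bar r^2=\mathbb E_0\int_0^1|R^t|^2dt<\infty$, then*
$$\mathbb E_0|R^1-y|^2\ge\frac{w(y)^2}{c_H\,(\bar r^{2/3}+q^{1/3})^3}. \tag{2}$$

An accurate bridge must thus inflate the molecule and later shrink it. It must also pass through small sizes quickly, because the clock runs fastest there. Accounting for this at every scale gives the following bound.

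**Theorem 3.2 (Lower bound).** *Every $\varepsilon$-accurate shape-conditioned bridge has*
$$\mathcal E\ge\Big(\frac{2\kappa^2}{c_H}-o(1)\Big)\frac{L^2}{\varepsilon^2},$$
*where the $o(1)$ term does not depend on the bridge.*

The bound also applies to stochastic couplings concentrated near $F$. For example, GDB reproduces the Gaussian coupling of Proposition 2.2 exactly with energy $dL+O(1)$. Any shape-conditioned bridge that reproduces it is subject to Theorem 3.2.

### 3.2 An Optimal Memoryless Bridge

**Theorem 3.3 (Matching construction).** *There are $\varepsilon$-accurate memoryless bridges with*
$$\mathcal E\le\Big(\frac{2\kappa^2}{c_H}+o(1)\Big)\frac{L^2}{\varepsilon^2}.$$
*Hence the infimum of the energy in either class is asymptotic to $2\kappa^2L^2/(c_H\varepsilon^2)$.*

The bridge first deforms the molecule into a carrier shape. For $H=\mathrm{SO}(3)$, the inertia tensor of this carrier is proportional to the square root of the target's. The bridge then increases the squared size linearly in time, decreases it again, and deforms the carrier into the target.

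The difficulty is that a memoryless drift must know which target it is heading for. We discretize the initial shapes and send them through disjoint thin tubes, so that the current shape identifies the route. Keeping the process inside these tubes has a cost of lower order.

### 3.3 Vector Conditions

In this subsection Assumption 2.1 holds with $H=\mathrm{SO}(3)$. A single vector feature leaves rotations about that vector undetectable.

**Corollary 3.4.** *Let $e:K\to S^2$ be Borel and equivariant. Consider drifts $b(t,R^t,e(R^0),m_t)$ that are jointly equivariant in their second and third arguments. With or without the argument $m_t$, the least energy at accuracy $\varepsilon$ is $(2\kappa_e^2+o(1))L^2/\varepsilon^2$, where*
$$\kappa_e=\mathbb E\sqrt{e(R^0)^\top J(F(R^0))\,e(R^0)} .$$

A *frame* is a rotation $G$ that is either a Borel equivariant function of $R^0$, or is drawn uniformly at time zero, independently of $R^0$ and the noise. A drift $G\,b(t,G^{-1}R^t)$ then gives a rotation-invariant path law, even if $b$ is not equivariant. Such a drift can quantize the orientation. We include the resulting bound for comparison.

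**Proposition 3.5.** *Suppose that, for some $k\in(0,d]$ and all $0<\delta\le\ell$, the part of $F(K)$ in any ball of radius $\ell$ is covered by $C(\ell/\delta)^k$ balls of radius $\delta$. Given any frame, there is an $\varepsilon$-accurate process with drift $G\,b(t,G^{-1}R^t)$ and energy $O(\varepsilon^{-k/d}L)$.*

The hypothesis always holds with $k=d$, and it holds with $k=3$ if there are finitely many target shapes. A random frame carries no information about $R^0$. The cost in Theorem 3.2 therefore comes from requiring the drift to be equivariant, which is stronger than requiring a symmetric path law.

## 4 An Example

**Task.** Fix a non-collinear equilibrium $y_*$ with principal moments $J_1,J_2,J_3$. Let $\mu$ be any invariant law supported in a sufficiently small neighbourhood of its $\mathrm{SO}(3)$ orbit. Let $F(x)$ be the rotated copy of $y_*$ closest to $x$. This map is smooth near the orbit, so Assumption 2.1 holds, and $k=3$.

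**Results.** Without vector conditions, the least energy is
$$(1+o(1))\big(\sqrt{J_1}+\sqrt{J_2}+\sqrt{J_3}\big)^2L^2/\varepsilon^2 .$$
Supplying the aligned first principal axis changes the constant to $2J_1$. A frame gives $O(\varepsilon^{-1/(n-1)}L)$, and GDB gives $3(n-1)L+O(1)$. These conclusions hold even if $\mu$ is supported on the orbit itself, when the task is simply to return to the starting state.

## 5 Related Works

**Coupling preservation.** The closest works are GDB [1] and augmented bridge matching [2]. Both preserve couplings by conditioning on the initial state. The negative result in [2] is qualitative and concerns the Markovian projection. Theorem 3.2 covers every equivariant drift with invariant memory. To our knowledge, no energy lower bound for this class was previously known.

**Memoryless control.** Storing information in a noisy controlled state goes back to Witsenhausen [3]. Lattice strategies for his problem are analysed in [4], and Polyanskiy and Wu [5] obtain sharp decay rates for long chains of power-constrained memoryless controllers. These works are in discrete time and impose no symmetry. Our constructions borrow their idea of protecting information by quantization.

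**Symmetry and error correction.** Continuous symmetry is known to obstruct quantum error correction [6], and quantitative versions have been proved using Fisher information [7]. Diffusion along continuous attractors plays a similar role in neural memory [8]. Proposition 3.1 is an analogue for diffusion bridges. Its proof uses Bismut's method of differentiating a Girsanov transformation [9].

**Geometric diffusion.** Separating shape from orientation is classical in skew-product decompositions [10], and it underlies quotient-space diffusion models [11]. Frames are a standard way to make an arbitrary network equivariant [12].

## 6 Conclusion

The coupling theorem of GDB cannot be extended to stochastic bridges that encode the initial state only through invariant features. Under Assumption 2.1 we have found the asymptotically exact cost of approximating it in that class. Invariant history does not change the leading term, one direction changes its constant, and a frame changes its exponent.

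## Broader Impacts and Limitations

The lower bounds require nonzero noise and an error that is sensitive to orientation. They do not apply to aligned metrics such as C-RMSD, or to the ODE sampler used in the experiments of [1], so we do not claim that they explain the reported ablation. Our error is summed over atoms, and $n$ is fixed in the asymptotics. The constructions are existence proofs: they use unphysical intermediate states and do not impose permutation symmetry. Proposition 3.5 is only an upper bound.

## References

[1] S. Luo, Y. Xu, D. He, S. Zheng, T.-Y. Liu, L. Wang. Bridging geometric states via geometric diffusion bridge. NeurIPS, 2024.

[2] V. De Bortoli, G.-H. Liu, T. Chen, E. Theodorou, W. Nie. Augmented bridge matching. arXiv:2311.06978.

[3] H. Witsenhausen. A counterexample in stochastic optimum control. SIAM J. Control, 1968.

[4] P. Grover, S. Y. Park, A. Sahai. The finite-dimensional Witsenhausen counterexample. arXiv:1003.0514.

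[5] Y. Polyanskiy, Y. Wu. Dissipation of information in channels with input constraints. arXiv:1405.3629.

[6] B. Eastin, E. Knill. Restrictions on transversal encoded quantum gate sets. Phys. Rev. Lett., 2009.

[7] A. Kubica, R. Demkowicz-Dobrzański. Using quantum metrological bounds in quantum error correction: a simple proof of the approximate Eastin–Knill theorem. Phys. Rev. Lett., 2021.

[8] Y. Burak, I. Fiete. Fundamental limits on persistent activity in networks of noisy neurons. PNAS, 2012.

[9] J.-M. Bismut. Martingales, the Malliavin calculus and hypoellipticity under general Hörmander's conditions. Z. Wahrsch. Verw. Gebiete, 1981.

[10] E. Pauwels, L. C. G. Rogers. Skew-product decompositions of Brownian motions. Contemp. Math. 73, 1988.

[11] Y. Xu, Y. Wang, S. Luo, K. Gao, T. He, D. He, C. Liu. Quotient-space diffusion models. arXiv:2604.21809.

[12] O. Puny et al. Frame averaging for invariant and equivariant network design. ICLR, 2022.

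[13] R. Liptser, A. Shiryaev. *Statistics of Random Processes I*, Chapter 7. Springer, 2001.

[14] J. Lehec. Representation formula for the entropy and functional inequalities. arXiv:1006.3028.

[15] G. Brunick, S. Shreve. Mimicking an Itô process by a solution of a stochastic differential equation. Ann. Appl. Probab., 2013.

[16] N. Alon, F. Chung, R. Graham. Routing permutations on graphs via matchings. SIAM J. Discrete Math., 1994.

## A Organization of the Appendix

Appendix B.1 collects the tools from stochastic calculus. The remaining subsections prove the results in the order stated. Constants may depend on $n$, $\mu$ and $F$, but not on $\varepsilon$.

## B Proof of Theorems

### B.1 Review of Stochastic Calculus

We use three standard results.

**Uniqueness in law** [13]. Suppose $dX=b_t\,dt+dW$, where $b$ is a functional of the past path and $\int_0^t|b|^2<\infty$ almost surely. The law of $X$ on $[0,t]$ is then absolutely continuous with respect to Wiener measure and is determined by $b$ and $X_0$. This follows by applying Girsanov's theorem until $\int|b|^2$ reaches $j$, and letting $j\to\infty$. For bridges, continuity extends the uniqueness to $[0,1]$.

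**Föllmer's drift** [14]. Let a law have density $f$ and finite KL divergence with respect to $\mathcal N(x_0,t_0I)$, and let $P_t$ be the heat semigroup. The drift $\nabla\log P_{t_0-t}f$ takes $x_0$ to this law at time $t_0$, with energy equal to that divergence. This is the GDB drift for a Brownian reference.

**Mimicking** [15, Cor. 3.7]. Suppose $dX=u_t\,dt+dW$ with $u$ adapted and $\mathbb E\int|u|<\infty$. The equation with drift $\hat b(t,x)=\mathbb E[u_t\mid X_t=x]$ has a weak solution with the same one-time marginals. By Jensen's inequality, its energy is no larger.

Both constructions use the following estimate.

**Lemma B.1 (Confinement).** *Let $v\ge0$ be continuous with $v_0<1$. Suppose that, until it reaches $1$,*
$$dv=\Big(\beta_t-\frac{4v}{1-v}\Big)\lambda_t\,dt+dM,\qquad d\langle M\rangle=4v\lambda_t\,dt .$$
*Here $M$ is a continuous local martingale, $\beta_t\le C_0$, and $\lambda\ge0$ is deterministic and integrable on a compact time interval. Then $v$ almost surely stays below $1$, and*
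$$\mathbb E\int\frac{v\lambda_t}{(1-v)^2}\,dt\le C\int\lambda_t\,dt+\log\frac1{1-v_0},$$
*where $C$ depends only on $C_0$.*

*Proof.* By Itô's formula, $-\log(1-v)$ has drift
$$\lambda_t\Big(\frac{\beta_t}{1-v}-\frac{2v}{(1-v)^2}\Big)\le\lambda_t\Big(C-\frac v{(1-v)^2}\Big).$$
Stop when $v$ reaches $1-1/j$ and take expectations. This gives the bound for the stopped integral, and shows that stopping occurs with probability $O(1/\log j)$. Let $j\to\infty$. ∎

### B.2 Proof of Proposition 2.2

Föllmer's drift for the stated Gaussian law has energy
$$dL+\tfrac d2(\log d-1)+\tfrac12\big(\varepsilon^2+\mathbb E|F(R^0)-R^0|^2\big).$$
Conversely, by data processing, the energy is at least the average KL divergence of the law of $R^1$ given $R^0$ from $\mathcal N(R^0,I)$. Apply $\mathrm{KL}(P\|Q)\ge\mathbb E_Pf-\log\mathbb E_Qe^f$ with $f(x)=-|x-F(R^0)|^2/\varepsilon^2$. Since $\mathbb E_Qe^f\le(\varepsilon^2/2)^{d/2}$, we obtain $\mathcal E\ge dL-1$. ∎

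### B.3 Proof of Proposition 3.1

Condition on $R^0=x_0$ and put $\Delta=R^1-y$. We may assume $\mathbb E_0|\Delta|^2<\infty$. By absolute continuity, the process does not hit the origin before time $1$. Define
$$a_t=a\wedge\int_0^t|R^s|^{-2}ds,\qquad \alpha_t=\dot a_t .$$
Then $a_1=A\wedge a$ and $\alpha_t^2|R^t|^2=\alpha_t$ for almost every $t$.

Choose orthonormal rotation axes $f_1,\dots,f_q$ of $H$ that diagonalize $J_H(y)$, with eigenvalues $J_i>0$. Put $\Omega_i=[f_i]$ and
$$M_i=\int_0^1\alpha_t\langle\Omega_iR^t,dW^t\rangle .$$
The quadratic variations satisfy $\sum_i\langle M_i\rangle\le c_Ha_1\le c_Ha$.

Fix $i$ and $\theta\in\mathbb R$, and set $X^t=e^{\theta a_t\Omega_i}R^t$. This process has the same shape history as $R$, and hence the same $\alpha_t$. Equivariance gives
$$dX^t=\big(b(t,X^t,m_t)+\theta\alpha_t\Omega_iX^t\big)dt+d\widetilde W^t,$$
where $\widetilde W=\int e^{\theta a_t\Omega_i}dW$ is a Brownian motion. By Girsanov's theorem, $R$ solves this same equation under the measure with density $\exp(\theta M_i-\theta^2\langle M_i\rangle/2)$. Uniqueness in law yields
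$$\mathbb E_0\big[e^{\theta a_1\Omega_i}R^1\big]=\mathbb E_0\big[R^1e^{\theta M_i-\theta^2\langle M_i\rangle/2}\big].$$
We may differentiate at $\theta=0$, because $R^1$ is square integrable and both $a_1$ and $\langle M_i\rangle$ are bounded. Since $\mathbb E_0M_i=0$,
$$\mathbb E_0[a_1\Omega_iR^1]=\mathbb E_0[\Delta M_i]. \tag{3}$$

The vectors $u_i=\Omega_iy/\sqrt{J_i}$ are orthonormal. Take the inner product of (3) with $u_i$ and sum over $i$:
$$w(y)\,\mathbb E_0a_1=\mathbb E_0\sum_i\langle u_i,\Delta\rangle M_i-\mathbb E_0\Big[a_1\sum_i\langle u_i,\Omega_i\Delta\rangle\Big].$$
By the Bessel and Cauchy–Schwarz inequalities, the first term is at most $(c_H\,\mathbb E_0a_1\,\mathbb E_0|\Delta|^2)^{1/2}$. We also have $\sum_i|\Omega_i\Delta|\le\sqrt{qc_H}\,|\Delta|$ and $a_1^2\le aa_1$. So the second term is at most $\sqrt{qa}$ times the same quantity in absolute value. Since $\mathbb E_0a_1>0$, this proves (1) and excludes zero error.

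For (2), let $U=\int_0^1|R^t|^2dt$. Then $A\ge1/U$, so $A\wedge a\ge1/(U+1/a)$. Jensen's inequality gives $\mathbb E_0[A\wedge a]\ge1/(\bar r^2+1/a)$. Substitute this into (1) and choose $a$ with $\sqrt{qa}=(q/\bar r^2)^{1/3}$. ∎

### B.4 Proof of Theorem 3.2

We may assume that the energy is finite. Write $w=w(F(R^0))$, which lies between two positive constants. Averaging (1) with $a=\varepsilon$ gives
$$\mathbb E[w^2(A\wedge\varepsilon)]\le(c_H+o(1))\varepsilon^2 . \tag{4}$$
Itô's formula gives
$$d\log|R^t|=\frac{\langle b_t,R^t\rangle+(d-2)/2}{|R^t|^2}\,dt+dV_t, \tag{5}$$
where $V$ is a local martingale with $V_0=0$ and $\langle V\rangle_1=A$.

Let $\mathcal G$ be the event on which
$$A\le\varepsilon^2L,\qquad \sup_t|V_t|\le1,\qquad |R^1-F(R^0)|\le1 .$$
The first condition fails with probability $O(1/L)$, by (4). The probability that the first holds and the second fails is at most $\varepsilon^2L$, by Doob's inequality for $V$ stopped when $\langle V\rangle=\varepsilon^2L$. The third fails with probability at most $\varepsilon^2$. Hence $\mathbb E[w\mathbf 1_{\mathcal G}]=\kappa-o(1)$.

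On $\mathcal G$, let $t_*$ maximize $|R^t|$. Then $|R^{t_*}|^2\ge1/A\ge1/(\varepsilon^2L)$, while $|R^0|$ and $|R^1|$ are bounded by a constant. Subtract the increment of (5) over $[t_*,1]$ from its increment over $[0,t_*]$. This gives, pathwise on $\mathcal G$,
$$2L-\log L-O(1)\le\int_0^1\frac{|b_t|}{|R^t|}\,dt\le\Big(A\int_0^1|b_t|^2dt\Big)^{1/2}.$$
Multiply by $w\mathbf 1_{\mathcal G}$ and take expectations. Since $A=A\wedge\varepsilon$ on $\mathcal G$, Cauchy–Schwarz and (4) yield
$$(2-o(1))\,\kappa L\le\sqrt{2\mathcal E}\,\sqrt{c_H+o(1)}\;\varepsilon .$$
All error terms are uniform over bridges, so squaring proves the theorem. ∎

### B.5 Proof of Theorem 3.3

Put $p=d-q\ge6$, and choose
$$\zeta=\varepsilon/L,\qquad \eta=1/L,\qquad \tau=\varepsilon^2/L,\qquad \nu=\varepsilon^{5/4}.$$

**Step 1: Geometry near an orbit.** Let $\gamma$ range over a fixed compact set of non-collinear states, and write $D(z,\gamma)=\operatorname{dist}(z,H\gamma)$. The maps $h\mapsto h\gamma$ are uniformly bi-Lipschitz embeddings of $H$, because $J(\gamma)$ is uniformly positive definite. By the tubular neighbourhood theorem and compactness, when $D$ is below a fixed threshold there is a unique closest point $\rho(z,\gamma)\gamma$, with $\rho\in H$. On this region $\rho$ and $D^2$ are smooth, with bounded derivatives of orders one and two. We need four facts.

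1. We have $\rho(hz,\gamma)=h\rho(z,\gamma)$, and $\rho$ is constant on the segment from $z$ to $\rho\gamma$. Both follow from uniqueness of the closest point.
2. The derivative of $D^2$ in the direction $(\dot z,\dot\gamma)$ is $2\langle z-\rho\gamma,\dot z-\rho\dot\gamma\rangle$. The derivative of $\rho$ in the direction $(\rho u,u)$ is $O(D|u|)$. Indeed, it vanishes when $D=0$, since $\rho(h\gamma,\gamma)=h$ for all $\gamma$.
3. For bounded $y$,
$$\sum_{l=1}^d|(\partial_{z_l}\rho)\,y|^2=\operatorname{tr}\big(J_H(y)J_H(\gamma)^{-1}\big)+O(D).$$
At $z=\gamma$, the derivative of $\rho$ in a direction $u$ is $[\omega]$, where $\omega$ minimizes $|u-[\omega]\gamma|$ over the Lie algebra of $H$. For standard Gaussian $u$, this $\omega$ has covariance $J_H(\gamma)^{-1}$, which gives the formula at $z=\gamma$. Equivariance and smoothness give the general case.
4. For any $z$, any $\chi\in(0,1]$ and fixed $C$, the fraction of points $\xi$ in the unit ball with $D(z+\chi\xi,\gamma)\le C\nu\chi$ is $O(\nu^p)$. Indeed, the part of $H\gamma$ within distance $2\chi$ of $z$ is covered by $O(\nu^{-q})$ balls of radius $\nu\chi$.

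**Step 2: Carrier shapes.** For each non-collinear $y$ we choose a non-collinear state $\hat y$, continuous in $y$, such that
$$|\hat y|=1,\qquad \operatorname{tr}\big(J_H(y)J_H(\hat y)^{-1}\big)=w(y)^2/c_H. \tag{6}$$
For $H=\mathrm{SO}(2)$, take a fixed unit state of rank two whose third row is zero.

For $H=\mathrm{SO}(3)$, let $\Sigma=I-2J(y)^{1/2}/w(y)$. The principal moments are positive, and each is at most the sum of the other two. Hence $2\sqrt{J_i}<w(y)$, and $\Sigma$ is positive definite with trace one. Take $\hat y=(\Sigma^{1/2}\;\,0)\in\mathbb R^{3\times(n-1)}$. Then $J(\hat y)=2J(y)^{1/2}/w(y)$, which gives (6).

**Step 3: Routes.** Choose a maximal family $x_1,\dots,x_N\in K$ whose orbits are pairwise at distance at least $\zeta$. The $\zeta/2$-neighbourhoods of these orbits are disjoint, and each has volume at least a constant times $\zeta^p$. Thus $N=O(\zeta^{-p})$. Write $y_i=F(x_i)$ and $w_i=w(y_i)$.

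The non-collinear states form an open connected set, since their complement is an algebraic set of codimension $2(n-2)\ge2$. Cover $K$, $F(K)$ and all carriers by finitely many closed balls inside this set, and join their centres by polygonal paths. Any two of these states are then joined by a polygonal path of bounded length within one compact set of non-collinear states.

Put $t_0=\zeta^2$, $t_1=t_0+\tau$ and $t_2=1-\tau$. Let $\Gamma_i$ follow such a path at constant speed from $x_i$ to $\hat y_i$ during $[t_0,t_1]$. It stays at $\hat y_i$ during $[t_1,t_2]$, and follows such a path to $y_i$ during $[t_2,1]$.

Let $\chi$ be piecewise linear, with values $\zeta,\eta,\eta,\zeta$ at times $t_0,t_1,t_2,1$. For points $\xi_i$ of the unit ball, to be chosen in Step 4, set
$$\gamma_i(t)=\Gamma_i(t)+\chi(t)\xi_i,\qquad \delta(t)=\nu\chi(t).$$
For small $\varepsilon$, all $\gamma_i(t)$ lie in a fixed compact set of non-collinear states, and $|\dot\gamma_i|=O(1/\tau)$.

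Define $r_i=1$ outside $[t_1,t_2]$. Inside this interval, let
$$r_i(t)^2=1+B_i\min(t-t_1,t_2-t),\qquad B_i=\frac{4\kappa w_iL}{c_H\varepsilon^2}.$$
We have $\int_{t_1}^{t_2}r_i^{-2}=2B_i^{-1}\log(1+B_i(t_2-t_1)/2)$ and $\dot r_i^2=B_i^2/(4r_i^2)$. Therefore, uniformly in $i$,
$$\int_{t_1}^{t_2}\frac{dt}{r_i^2}\sim\frac{c_H\varepsilon^2}{\kappa w_i},\qquad \frac12\int_{t_1}^{t_2}\dot r_i^2\,dt\sim\frac{2\kappa w_iL^2}{c_H\varepsilon^2}. \tag{7}$$
The $i$-th tube is $\mathcal T_i(t)=\{x:D(x/r_i(t),\gamma_i(t))<\delta(t)\}$.

**Step 4: Making the tubes disjoint.** We choose the $\xi_i$ successively. Fix $j<i$. We bound the fraction of choices of $\xi_i$ for which $\mathcal T_i(t)$ meets $\mathcal T_j(t)$ at some time.

On each of $[t_0,t_1]$ and $[t_2,1]$, take a time grid whose step after the grid point $t$ has length $\tau\delta(t)$. A full step multiplies $\chi$ by $1\pm(\eta-\zeta)\nu$, so there are $O(L^2/\nu)$ grid points. During a step, both centres move by $O(\delta(t))$. An intersection thus forces $D(\gamma_i(t),\gamma_j(t))\le C\nu\chi(t)$ at a grid point. By Fact 4, this excludes a fraction $O(L^2\nu^{p-1})$ of the choices.

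On $[t_1,t_2]$ the centres are constant and have norm $1+O(\eta)$. An intersection forces $s=r_j/r_i\in[1/2,2]$ and $D(\gamma_i,s\gamma_j)<3\nu\eta$. Discretize $s$ with step $\nu\eta$ and apply Fact 4. This excludes a fraction $O(L\nu^{p-1})$.

Summing over $j$, the excluded fraction is
$$O(NL^2\nu^{p-1})=O\big(L^{p+2}\varepsilon^{(p-5)/4}\big)=o(1).$$
For small $\varepsilon$, the tubes can therefore be made pairwise disjoint at every time.

**Step 5: Entering a tube.** For $x\in K$, take the least $i$ with $D(x,x_i)\le\zeta$, and let $\Pi(x)$ be the point of $H\gamma_i(t_0)$ closest to $x$. This map is Borel and equivariant, and $|\Pi(x)-x|\le2\zeta$.

The uniform law on the ball of radius $\nu\zeta/2$ about $\Pi(x)$ has KL divergence $d\log(1/\nu)+O(1)=O(L)$ from $\mathcal N(x,t_0I)$. Run Föllmer's drift to this law from $x\sim\mu$, and apply the mimicking theorem on $[0,t_0]$. This gives a drift $\hat b(t,x)$ of energy $O(L)$.

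The joint law of the state and the Föllmer drift is $H$-invariant. So $\hat b$ agrees, almost everywhere for the time marginals, with its Haar average $\int_Hh^{-1}\hat b(t,hx)\,dh$. We use this average, set to zero where it does not converge absolutely. The drift is then exactly equivariant.

The resulting process has $D(R^{t_0},\gamma_i(t_0))\le\delta(t_0)/2$ for a unique random index $i$. It also satisfies
$$\mathbb E|R^{t_0}-R^0|^2\le2t_0\,\mathbb E\int_0^{t_0}|\hat b|^2dt+2d\,t_0=O(\varepsilon^2/L). \tag{8}$$

**Step 6: Following the tube.** For $t>t_0$ and $x\in\mathcal T_i(t)$, put $z=x/r_i$ and define
$$b(t,x)=\dot r_iz+r_i\rho\dot\gamma_i-\frac2{r_i}\,\frac{z-\rho\gamma_i}{\delta^2-D^2}, \tag{9}$$
where $\rho$ and $D$ are evaluated at $(z,\gamma_i(t))$. Set $b=0$ outside the tubes. By Step 4 this is a function of $(t,x)$ alone, and by Fact 1 it is equivariant. It is locally Lipschitz in $x$ inside each tube, so a solution exists up to the exit time.

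Condition on $R^{t_0}$ and omit the index $i$. The process $Z=R/r$ satisfies
$$dZ=\Big(\rho\dot\gamma-\frac2{r^2}\frac{Z-\rho\gamma}{\delta^2-D^2}\Big)dt+\frac{dW}r .$$
By Itô's formula and Fact 2, $v=D^2/\delta^2$ satisfies the equation of Lemma B.1 with
$$\lambda=(r\delta)^{-2},\qquad \beta=\tfrac12\Delta_z(D^2)-2vr^2\delta\dot\delta .$$
The coefficient $\beta$ is bounded, because $\dot\delta\ne0$ only where $r=1$, and $\delta|\dot\delta|\le\nu^2/\tau=o(1)$. Hence the process never leaves its tube. By (7),
$$\int_{t_0}^1\lambda\,dt=\frac{2\tau}{\nu^2\eta\zeta}+O\Big(\frac{\varepsilon^2}{\nu^2\eta^2}\Big)=O(L\varepsilon^{-3/2}).$$

The last term of (9) has squared norm $4\lambda v/(1-v)^2$, and $v\le1/4$ at time $t_0$. Its energy is therefore $O(L\varepsilon^{-3/2})$. The second term vanishes on $[t_1,t_2]$ and has energy $O(1/\tau)=O(L/\varepsilon^2)$. The first term vanishes outside $[t_1,t_2]$, and inside that interval $|Z|\le1+2\eta$. By (7) and Minkowski's inequality, the conditional energy after $t_0$ is at most
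$$(1+o(1))\frac{2\kappa w_iL^2}{c_H\varepsilon^2}. \tag{10}$$

**Step 7: The error.** Let $\rho_t=\rho(Z_t,\gamma_i(t))$ and apply Itô's formula. By Fact 1, the confining drift does not contribute. By Fact 2, the transport terms contribute $O(\int\delta|\dot\gamma|)=O(\nu)$. The second-order term contributes $O(\int r^{-2})=O(\varepsilon^2)$. Thus
$$(\rho_1-\rho_{t_0})y_i=\sum_l\int_{t_0}^1r_i^{-1}(\partial_{z_l}\rho)\,y_i\,dW_l+o(\varepsilon),$$
with a deterministic bound on the remainder. The two short intervals contribute $O(\tau)=o(\varepsilon^2)$ to the variance of the stochastic integral. On $[t_1,t_2]$ we use Fact 3, (6) and (7). This gives
$$\mathbb E\big[|(\rho_1-\rho_{t_0})y_i|^2\mid R^{t_0}\big]=(1+o(1))\,w_i\varepsilon^2/\kappa. \tag{11}$$

At the two ends of the tube, $|R^{t_0}-\rho_{t_0}x_i|\le2\zeta$ and $|R^1-\rho_1y_i|\le2\zeta$. Since $F$ is Lipschitz and equivariant, (8) implies
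$$\mathbb E|F(R^0)-\rho_{t_0}y_i|^2=o(\varepsilon^2).$$
As $w$ is continuous and invariant, it follows that $\mathbb Ew_i\to\kappa$.

Averaging (11) now shows that the root mean square error is at most $(1+o(1))\varepsilon$. Averaging (10) and adding the energy of Step 5 gives $\mathcal E\le(2\kappa^2/c_H+o(1))L^2/\varepsilon^2$. Finally, apply the construction with $(1-s)\varepsilon$ in place of $\varepsilon$ for fixed $s>0$, and let $s\to0$. ∎

### B.6 Proof of Corollary 3.4

Let $f_3$ be the third coordinate vector. Choose a Borel map $g:S^2\to\mathrm{SO}(3)$ with $g(e)f_3=e$, and put $X^t=g(e(R^0))^{-1}R^t$. This process has the $\mathrm{SO}(2)$-equivariant drift $b(t,\cdot,f_3,m_t)$, and it has the same energy and error as $R$.

The law of $X^0$ is supported in $K$ and is $\mathrm{SO}(2)$-invariant. To see the invariance, write $R^0$ in law as $Ux$, with $x\sim\mu$ and $U$ an independent uniform rotation. Given $x$, the rotation $g(Ue(x))^{-1}U$ is uniform on the coset $\{h:he(x)=f_3\}$, by right invariance of Haar measure.

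Conversely, an $\mathrm{SO}(2)$-equivariant drift $b'$ defines $b(t,x,e)=g(e)\,b'(t,g(e)^{-1}x)$. This expression does not depend on the choice of $g$, so it is jointly equivariant. Now apply Theorems 3.2 and 3.3 to $X$, with $c_H=1$ and $\kappa=\kappa_e$. ∎

### B.7 Proof of Proposition 3.5

Work in the frame $G$. The initial law is supported in $K$, and it suffices to construct a drift $b(t,x)$ on $\mathbb R^d$ with no symmetry constraint.

**Elementary steps.** The *core* of a cube is the concentric cube with one quarter of its side. A step at scale $s$ lasts for time $\theta s^2$, where $\theta\asymp1$ is fixed below. It uses disjoint moving open cubes, each with centre $c(t)$, half-side $a(t)\asymp s$, and speeds $O(1/s)$. Inside such a cube, coordinate $l$ has drift
$$\dot c_l-\frac{2(x_l-c_l)}{a^2-(x_l-c_l)^2}.$$
Outside the cubes the drift is zero. Lemma B.1 applies to $v_l=(x_l-c_l)^2/a^2$, with $\lambda=a^{-2}$ and $\beta=1-2v_la\dot a$. The process therefore stays in its moving cube, and the step has energy $O(1-\sum_l\log(1-v_l(0)))$. We use two kinds of step.

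- *Contraction.* Each dyadic $s$-cube shrinks linearly to its own core, or to the core of a chosen child. The first option merges its children, and the second refines the grid.
- *Swap.* Disjoint pairs of face-adjacent $s$-cubes exchange cores. Put the origin at the midpoint of a pair, with the first axis joining their centres. Move the centres along $\pm\frac s2(\cos\pi u,\frac12\sin\pi u,0,\dots,0)$ for $u\in[0,1]$, while the sides shrink from $s/3$ to $s/4$. The moving cubes stay inside the pair. They are disjoint, since their centres are at sup-distance at least $s/\sqrt5$. Unpaired cubes contract to their own cores.

Every step after the first will start in the core of an $s$-cube or, for a merge, in the core of a child. Then $v_l(0)\le9/16$, so the step has energy $O(1)$.

We also use the routing theorem for grids [16]: every permutation of $\{1,\dots,m\}^d$ is a composition of at most $(2d-1)m$ rounds of disjoint adjacent swaps.

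**Labels.** Fix a cube $Q_*$ containing $K\cup F(K)$ with margin $1$, and use the dyadic grid that it generates. Let $\ell_0$ be the largest grid side with $(1+\operatorname{Lip}F)\sqrt d\,\ell_0\le\varepsilon$. Put $\ell_j=2^j\ell_0$, and let $\ell_{j_1}$ be the side of $Q_*$.

The first step contracts each $\ell_0$-cube to its core. Under a uniform shift of the grid in $[0,\ell_0)^d$, each $-\log(1-v_l(0))$ has mean $-\int_0^1\log(1-u^2)\,du<\infty$. We may therefore fix a shift for which the initial state is almost surely interior to its cube and this step has energy $O(1)$.

For each $\ell_0$-cube $Q$ that meets $K$, choose $x_Q\in Q\cap K$. The *label* of $Q$ is the $\ell_0$-cube containing $F(x_Q)$. It suffices to deliver the process from $Q$ to its label, since the error is then at most $\varepsilon$ almost surely.

For an $\ell_j$-cube $P$, let $\mathcal L(P)$ be the set of labels of cubes inside $P$, and let $\mathcal L'(P)$ be the set of labels that lie inside $P$. By the Lipschitz and covering hypotheses, both sets have size $O(2^{k\min(j,j_1)})$. Put
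$$m_j=2^{j_0+\lceil k\min(j,j_1)/d\rceil},\qquad s_j=\ell_j/m_j,$$
with a constant integer $j_0$ large enough that both sizes are at most $m_j^d$. Fix an injection of each set into the $s_j$-cubes of $P$, and call the images *addresses*. Note that $s_{j+1}\in\{s_j,2s_j\}$.

For small $\varepsilon$ there is a level $j_2\ge j_1$ with $\ell_{j_2}^2/m_{j_1}\in[1,4)$, and $j_2=O(L)$. For the cube at this level that contains $Q_*$, the sets $\mathcal L$ and $\mathcal L'$ coincide. Give them the same addresses.

**Routing.** After the first step, $j_0$ refinements bring the process to its $\mathcal L$-address at level zero.

To pass from level $j$ to level $j+1$, refine to side $s_{j+1}/2$ if necessary. In an $\ell_{j+1}$-cube $P$, each label occupies at most $2^d$ positions, one for each child of $P$. Permute the small cubes of $P$ so that these positions become distinct children of the label's new address. Then merge the children.

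After reaching level $j_2$, descend using the $\mathcal L'$-addresses. To pass from level $j+1$ to level $j$, refine to side $s_j$ if necessary. Then permute within each $\ell_{j+1}$-cube, sending each label to its address in the child that contains it. At level zero the process lies inside its label.

**Cost.** After padding with empty swap rounds, each transition uses $\asymp m_j$ steps at scale $\asymp s_j$. It lasts for time $\asymp\theta\ell_j^2/m_j$. The quantities $\ell_j^2/m_j$ grow by a factor of at least two per level and end in $[1,4)$. Some $\theta\asymp1$ therefore makes the total duration equal to $1$. The total energy is $O(j_2m_{j_1})=O(\varepsilon^{-k/d}L)$. ∎
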